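\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ve}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip{\it #1}}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Exact Radius of Convexity for Every Quadratic Map\\[3pt] at Almost Every Center}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
For an arbitrary quadratic map we find a radius $\ve_*(a)$ such that the ball of radius $\ve$ centered at $a$ has a convex image if and only if $\ve\le\ve_*(a)$. The ``if'' part holds at every center. The ``only if'' part holds outside an explicit set of centers of codimension at least two, and this codimension is sharp. The radius is never smaller than the bounds of Dymarsky, can exceed them by an arbitrary factor, and is optimal for the given map, with no perturbation of the coefficients. The same formula is exact at every center for almost every ellipsoid. We also treat arbitrary smooth maps: for almost every ball of regular points, a convex image is automatically strongly convex, smooth and stably convex.

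\section{Introduction and Main Results}

\subsection{Polyak's Principle and Its Quadratic Refinement}
Let $B_\ve(a)$ be the closed Euclidean ball of radius $\ve>0$ centered at $a$. Polyak \cite{Polyak} showed that a map with Lipschitz derivative sends $B_\ve(a)$ onto a convex set, provided $a$ is a regular point and $\ve$ is small. The principle was extended to other norms and sets in \cite{Uderzo,Ivanov}. In applications one wants to know how large $\ve$ may be. This question has been studied most closely for quadratic maps $f:\R^n\to\R^m$ or $f:\C^n\to\R^m$,
\begin{equation}\label{QM}
f_i(x)=x^*A_ix-v_i^*x-x^*v_i ,
\end{equation}
with symmetric (hermitian) matrices $A_i$. We use the expansion
\[
f(x+u)=f(x)+J(x)u+Q(u),\qquad Q_i(u)=u^*A_iu ,
\]
where $J$ is the real-linear derivative, and we put $v_i(a)=v_i-A_ia$. For $c\in\R^m$ let $c\cdot A=\sum c_iA_i$, let $\lambda_c$ be the smallest eigenvalue of $c\cdot A$, and let $E_c$ be its eigenspace. A scalar added to a matrix stands for a multiple of the identity.

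Xia \cite{Xia} improved Polyak's constant for the maps \eqref{QM}. Dymarsky \cite{Dym} obtained a larger radius $\ve_{\max}$, below which the image is strongly convex and smooth. He also showed that the image stays convex up to
\begin{equation}\label{DR}
\tilde\ve_{\max}(a)=\lim_{\eta\to0^+}\ \min_{|c|=1,\ \lambda_c\le0}\left|(c\cdot A-\lambda_c+\eta)^{-1}c\cdot v(a)\right|\ \ge\ \ve_{\max}(a).
\end{equation}
Optimality is understood in \cite{Dym} in the sense of stable convexity: past the threshold, convexity can be destroyed by a small change of $A_i$ and $v_i$. The later papers \cite{Dym2,DGVP} take the same view. In particular, \cite{DGVP} certifies non-convexity when a certain eigenvalue is simple and two vectors are not collinear, as is expected for generic coefficients.

These results do not determine what happens past the threshold for a given map. Maps of interest are often sparse or symmetric, so they are far from generic, and their coefficients are not ours to change. What we can choose is the ball. We show that this freedom is enough to obtain an exact answer for every map.

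\subsection{Exact Radius for Quadratic Maps}
Borrowing a term from the trust region problem \cite{MS}, we call $c\in\R^m$ a {\it hard direction} at $a$ if $\lambda_c<0$ and $c\cdot v(a)\perp E_c$. For a hard direction put
\begin{equation}
x_c=a+(c\cdot A-\lambda_c)^{+}\,c\cdot v(a),\qquad r_c=|x_c-a| ,
\end{equation}
where ${}^+$ is the pseudo-inverse. A hard direction is {\it benign} if $Q$ is constant on the unit sphere of $E_c$ and $J(x_c)u=0$ for some non-zero $u\in E_c$. Our radius is
\begin{equation}\label{MR}
\ve_*(a)=\inf\{r_c:\ c\text{ is hard at }a\text{ and not benign}\},
\end{equation}
with $\inf\emptyset=\infty$. For a hard direction the vector in \eqref{DR} tends to $x_c-a$, so
\[
\ve_{\max}(a)\le\tilde\ve_{\max}(a)\le\ve_*(a).
\]
To describe the exceptional centers, define the {\it defect} of a hard direction as the real dimension of
\begin{equation}
N_c=\{u\in E_c:\ J(x_c)u\in\spn Q(E_c)\}.
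\end{equation}
Let $X_k$ be the set of centers at which some hard direction has defect at least $k$.

\head{Proposition 1.} Let $f$ be any map \eqref{QM}, with any $m$ and $n$.
\begin{itemize}
\item[(a)] For every $a$ and every $\ve\le\ve_*(a)$ the image $f(B_\ve(a))$ is convex.
\item[(b)] For every $a\notin X_2$ and every $\ve>\ve_*(a)$ the image is not convex. More precisely, it meets one of its supporting hyperplanes in a non-convex set.
\item[(c)] For each $k\ge1$ the set $X_k$ is semialgebraic, of real codimension at least $k$.
\end{itemize}

Thus, outside a set of centers of codimension at least two,
\begin{equation}\label{IFF}
f(B_\ve(a))\text{ is convex}\quad\Longleftrightarrow\quad\ve\le\ve_*(a).
\end{equation}
We assume nothing about the regularity of $a$ or the multiplicities of eigenvalues. Section \ref{EX} shows that \eqref{IFF} can fail on a set of codimension exactly two. It also shows that, for a single map, $\ve_*/\tilde\ve_{\max}$ can exceed any given number on an open set of centers.

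\step{Comment.} A benign direction has positive defect. Outside $X_1$ the infimum \eqref{MR} therefore runs over all hard directions. At such centers it is obtained from \eqref{DR} by taking the limit first and discarding the directions with $\lambda_c=0$.

\medskip
If the center is prescribed, we can choose the shape of the ball instead. For $G\succ0$ let $B^G_\ve(a)=\{x:(x-a)^*G(x-a)\le\ve^2\}$, and let $\ve_*(a,G)$ be the radius \eqref{MR} of the map $z\mapsto f(a+G^{-1/2}z)-f(a)$ at $z=0$.

\head{Proposition 2.} For every map \eqref{QM} and every center $a$ there is a non-zero polynomial $\Delta$ on the real space of symmetric (hermitian) matrices with the following property. If $G\succ0$ and $\Delta(G)\ne0$, then $f(B^G_\ve(a))$ is convex if and only if $\ve\le\ve_*(a,G)$.

\subsection{Arbitrary Smooth Maps}
Now let $U\subset\R^n$ be open, let $m\ge2$, and let $f:U\to\R^m$ be any $C^\infty$ map. For a ball $B\subset U$ and $c\neq0$, denote by $M_c$ the set of minimizers of $c\cdot f$ on $B$. We call $B$ {\it admissible} if, for every $c\ne0$, the gradient of $c\cdot f$ vanishes nowhere on $M_c$. Every ball of regular points is admissible.

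\head{Proposition 3.} There is a set of measure zero in $\R^n\times(0,\infty)$ such that, for every admissible ball $B=B_\ve(a)$ with $(a,\ve)$ outside this set, the following are equivalent.
\begin{itemize}
\item[(i)] $f(B)$ is convex.
\item[(ii)] $f(B)$ contains the boundary of its convex hull.
\item[(iii)] $M_c$ is a single point for every $c\ne0$.
\item[(iv)] $f(B)$ is a convex body whose boundary is smooth with positive principal curvatures, and the pre-image of this boundary in $B$ lies in $\partial B$.
\item[(v)] $\tilde f(B)$ is convex for every $\tilde f$ sufficiently close to $f$ in $C^2(B)$.
\end{itemize}

Properties (iv) and (v) correspond to the conclusions of the main theorem of \cite{Dym} for quadratic maps and $\ve<\ve_{\max}$. Proposition 3 gives them for every smooth map, on almost every admissible ball whose image is convex at all.

Several tools in the proofs are known. Proposition 1(a) uses the standard semidefinite relaxation and the usual treatment of the hard case \cite{MS}. Exactness of this relaxation for a fixed system of quadratic constraints is studied in \cite{CHS,WK}, and $N_c$ is a close relative of the space of rounding directions of Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. The implication (iii)$\Rightarrow$(i) is a version of the topological argument of \cite{GJK,Sheriff,Dym}. Sard's theorem is a classical source of generic properties of a single optimization problem \cite{SR}.

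The new point lies in the converse statements, where one ball has to serve all directions $c$ at once. Moving the ball changes no eigenvalue multiplicities and in general does not remove the hard directions. We show that it does prevent them from producing convex faces. In spirit this resembles the theorem of Ewald, Larman and Rogers \cite{ELR} on segments in the boundary of a convex body.

Identifying $\C^n$ with $\R^{2n}$ changes none of the objects in Proposition 1. We therefore work over $\R$, except in section \ref{ELL}.

\section{Image of a Sphere of Small Defect}
The faces that matter for us are images of spheres, that is, inhomogeneous joint numerical ranges in the terminology of \cite{Dym}. When the defect is at most one, their convexity can be decided completely.

\head{Proposition 4.} Let $E\ne0$ be a subspace of $\R^n$ and let $S\subset E$ be a sphere of positive radius centered at $0$. Let $g(u)=y_0+Ju+Q(u)$, where $J:E\to\R^m$ is linear. Assume that $N=\{u\in E:Ju\in\spn Q(E)\}$ has dimension at most one. Then $g(S)$ is convex if and only if $Q$ is constant on $S$ and $J$ is not injective.

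\head{Proof of Proposition 4.}
\step{The case of constant $Q$.} If $Q$ is constant on $S$, then $g(S)$ is a translate of $J(S)$. If $J$ has a kernel, $J(S)$ equals the image of the solid ball and is convex. If $J$ is injective, $J(S)$ is symmetric about $0$ and misses $0$, so it is not convex. This step does not use the assumption on $N$.

\step{Convexity forces $Q$ to be constant.} Suppose $g(S)$ is convex, and consider the convex set
\[
F=g(S)\cap\big(y_0+\spn Q(E)\big).
\]
We have $F=g(S\cap N)$, and $S\cap N$ has at most two points. A finite convex set has at most one point. On the other hand, $F$ contains
\[
\tfrac12\big(g(u)+g(-u)\big)=y_0+Q(u)
\]
for every $u\in S$. Hence $Q$ is constant on $S$. \qed

\section{Convexity of the Image of a Ball}
For $c\in\R^m$ we introduce the matrix $H_c=1+c\cdot A$ and the Lagrangian
\begin{equation}\label{LAG}
\ell(x)=|x-a|^2+c\cdot f(x)=c\cdot f(a)+(x-a)^TH_c(x-a)-2\,(c\cdot v(a))^T(x-a).
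\end{equation}
The definitions of section 1.2 are invariant under positive rescaling of $c$, so we normalize hard directions by $\lambda_c=-1$. Then $c$ is a normalized hard direction exactly when $H_c$ is positive semidefinite and singular and $\ell$ has a critical point. In this case $\ker H_c=E_c$, the critical points of $\ell$ are its global minimizers, they form the affine space $x_c+E_c$, and $x_c-a\perp E_c$.

For a symmetric matrix $Y$ we write $\mathcal A(Y)=(\Tr A_iY)_{i=1}^m$, so that $\mathcal A(uu^T)=Q(u)$.

\subsection{Radii up to $\ve_*$}
\head{Proof of Proposition 1(a).} Let $\ve\le\ve_*(a)$, $B=B_\ve(a)$ and $K=\Conv f(B)$. Since $f(B)$ is compact, it suffices to show that it contains the relative interior of $K$.

\step{Relaxation.} Consider
\[
\mathcal E=\left\{\big(f(x)+\mathcal A(Y),\ |x-a|^2+\Tr Y\big):\ x\in\R^n,\ Y\succeq0\right\}\subset\R^m\times\R .
\]
In the variables $x$ and $X=xx^T+Y$ this is an affine image of the convex set $\{X\succeq xx^T\}$, so it is convex. Let $D$ be its projection to $\R^m$. For $y\in D$ put $\phi(y)=\min\{t:(y,t)\in\mathcal E\}$. The minimum is attained, because $|x-a|^2+\Tr Y$ has compact sublevel sets. The function $\phi$ is convex and at most $\ve^2$ on $f(B)$. Hence $K\subset D$ and $\phi\le\ve^2$ on $K$.

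If $d\cdot f$ is constant on $B$ for some $d\in\R^m$, then it is constant on $\R^n$ and $d\cdot A=0$, so $d\cdot y$ is constant on $D$. Thus $K$ and $D$ have the same affine hull.

Fix $y$ in the relative interior of $K$. It lies in the relative interior of $D$, so $\phi$ has a subgradient $-c$ at $y$. A pair $(x,Y)$ realizing $\phi(y)$ then minimizes $\ell(x)+\Tr(H_cY)$ over all $x\in\R^n$ and $Y\succeq0$. Consequently
\[
H_c\succeq0,\qquad H_cY=0,\qquad\nabla\ell(x)=0 .
\]
If $Y=0$, then $y=f(x)$ with $x\in B$, as required.

\step{Removing $Y$.} If $Y\ne0$, then $H_c$ is singular and $c$ is hard. The range of $Y$ lies in $E_c$, we have $x=x_c+u$ with $u\in E_c$, and
\[
r_c^2+|u|^2+\Tr Y=\phi(y)\le\ve^2 .
\]
So $r_c<\ve\le\ve_*(a)$, and $c$ must be benign. Thus $Q(w)=|w|^2b$ on $E_c$ for some $b\in\R^m$, which gives
\[
y=f(x_c)+J(x_c)u+(|u|^2+\Tr Y)\,b .
\]
Add to $u$ a multiple of a non-zero vector of $E_c\cap\ker J(x_c)$, chosen so that the resulting vector $u'$ satisfies $|u'|^2=|u|^2+\Tr Y$. Then $y=f(x_c+u')$ and $|x_c+u'-a|^2=\phi(y)\le\ve^2$. \qed

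\subsection{Radii Above $\ve_*$}
\head{Proof of Proposition 1(b).} Let $c$ be a normalized hard direction with $r_c<\ve$. For $x\in B_\ve(a)$,
\[
c\cdot f(x)=\ell(x)-|x-a|^2\ge\ell(x_c)-\ve^2 .
\]
Equality holds exactly when $x\in x_c+E_c$ and $|x-a|=\ve$. Hence the minimizers of $c\cdot f$ on the ball form the sphere
\begin{equation}\label{MC}
M_c=\{x_c+u:\ u\in E_c,\ |u|^2=\ve^2-r_c^2\},
\end{equation}
and $f(M_c)$ is the intersection of $f(B_\ve(a))$ with a supporting hyperplane.

If $\ve>\ve_*(a)$, we can choose such a $c$ that is not benign. If moreover $a\notin X_2$, its defect is at most one. Proposition 4, applied to $g(u)=f(x_c+u)$, shows that $f(M_c)$ is not convex. \qed

\subsection{Size of the Exceptional Set}
We will use the following form of Sard's theorem three times.

\head{Lemma 1.} Let $Z$ and $P$ be smooth manifolds, and let $\Gamma(\zeta;p)$ be a smooth function on $Z\times P$. Call $p$ {\it good} if, for all $\zeta\in Z$,
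\[
\Gamma(\zeta;p)=0\ \text{ and }\ d_\zeta\Gamma(\zeta;p)=0\quad\Longrightarrow\quad d_p\Gamma(\zeta;p)=0 .
\]
Then almost every $p\in P$ is good.

\head{Proof of Lemma 1.} The set $\{\Gamma=0,\ d_p\Gamma\ne0\}$ is a smooth hypersurface in $Z\times P$. At a point where $d_\zeta\Gamma=0$, its tangent space is $T_\zeta Z\times\ker d_p\Gamma$, which does not project onto $T_pP$. Every $p$ that is not good is therefore a critical value of the projection of this hypersurface to $P$. \qed

We also need three standard facts \cite[Ch.~2]{BCR}. Projections of semialgebraic sets are semialgebraic. A semialgebraic set of dimension $d$ contains a smooth submanifold of dimension $d$. A semialgebraic set of measure zero lies in the zero set of a non-zero polynomial.

\head{Proof of Proposition 1(c).}
\step{The set $X_k$ is semialgebraic.} For $u,w\in E_c$,
\begin{equation}\label{SHIFT}
J(x_c+w)u-J(x_c)u=Q(u+w)-Q(u)-Q(w)\in\spn Q(E_c).
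\end{equation}
So $N_c$ does not change if $x_c$ is replaced by any other critical point of $\ell$. Also, $\spn Q(E_c)$ consists of the vectors $\mathcal A(Y)$ with $Y$ symmetric and $H_cY=0$. Hence $a\in X_k$ if and only if there are $c$, $x$, linearly independent $u_1,\dots,u_k$ and symmetric $Y_1,\dots,Y_k$ with
\[
H_c\succeq0,\quad\nabla\ell(x)=0,\quad H_cu_j=0,\quad H_cY_j=0,\quad J(x)u_j+\mathcal A(Y_j)=0 .
\]
This exhibits $X_k$ as a projection of a semialgebraic set.

\step{The dimension of $X_k$.} For $k>n$ the set is empty. Let $k\le n$, and suppose that $X_k$ contains a smooth submanifold $P$ with $\dim P>n-k$. We apply Lemma 1, with $p=a\in P$, to
\begin{equation}
\Gamma=2(x-a)^Tu+c\cdot J(x)u+\Tr\!\left[H_c\left(R_+R_+^T-R_-R_-^T\right)\right].
\end{equation}
Here $\zeta=(c,x,u,R_+,R_-)$ ranges freely over $c\in\R^m$, $x,u\in\R^n$ and $n\times n$ matrices $R_\pm$. The first two terms add up to $\nabla\ell(x)^Tu$.

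Take a good $a\in P$, and a normalized hard direction $c$ at $a$ with $\dim N_c\ge k$. Let $u\in N_c$ be arbitrary. There is a symmetric $Y$ with $H_cY=0$ and $J(x_c)u+\mathcal A(Y)=0$. Let $R_\pm$ be the square roots of the positive and negative parts of $Y$, so that $H_cR_\pm=0$. At $\zeta=(c,x_c,u,R_+,R_-)$ we have $\Gamma=0$ and
\begin{align*}
\partial_c\Gamma&=J(x_c)u+\mathcal A(Y)=0,&\partial_x\Gamma&=2H_cu=0,\\
\partial_u\Gamma&=\nabla\ell(x_c)=0,&\partial_{R_\pm}\Gamma&=\pm2H_cR_\pm=0 .
\end{align*}
Since $a$ is good, the gradient $\partial_a\Gamma=-2u$ is orthogonal to $T_aP$. Thus $N_c\perp T_aP$, and $\dim N_c\le n-\dim P<k$, a contradiction. \qed

\subsection{Prescribed Center}\label{ELL}
\head{Proof of Proposition 2.} We treat the real and complex cases together, and translate so that $a=0$. Convexity for $\ve\le\ve_*(0,G)$ follows from Proposition 1(a).

For the converse put $(t_1,t_2,t_3)=(1,1,-2)$. Apply Lemma 1, with $P$ the open cone of positive definite matrices, to
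\[
\Gamma(c,x_1,x_2,x_3;G)=\sum_{j=1}^3t_j\big(x_j^*Gx_j+c\cdot f(x_j)\big).
\]
The matrices that are not good form a semialgebraic set of measure zero. Let $\Delta$ be a non-zero polynomial vanishing on this set.

Let $G$ be good and let $f(B^G_\ve(0))$ be convex. Consider a normalized hard direction $c$ of the map $\hat f(z)=f(G^{-1/2}z)$ at $0$, with $r_c<\ve$. We must show that $c$ is benign. Let $M_c$ be the sphere \eqref{MC} for $\hat f$, and denote its center by $z_c$.

The set $\hat f(M_c)$ is convex. So for any $z_1,z_2\in M_c$ there is $z_3\in M_c$ with $\sum t_j\hat f(z_j)=0$. The points $x_j=G^{-1/2}z_j$ are global minimizers of $x^*Gx+c\cdot f(x)$. Hence $\Gamma$ vanishes at $(c,x_1,x_2,x_3)$, together with its derivatives in $c$ and in each $x_j$. As $G$ is good, $d_G\Gamma=0$. This means $\sum t_jx_jx_j^*=0$, or equivalently
\[
z_1z_1^*+z_2z_2^*=2z_3z_3^* .
\]
The right side has rank one, so any two points of $M_c$ are proportional over the base field.

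Apply this to the points $z_c\pm u\in M_c$. Since $z_c^*u=0$ and $u\ne0$, we get $z_c=0$. Then $M_c$ is a sphere in $E_c$ centered at $0$, so $E_c$ is a real (complex) line. The quadratic part of $\hat f$ is therefore constant on $M_c$. By the first step in the proof of Proposition 4, the derivative of $\hat f$ at $z_c$ is not injective on $E_c$. Thus $c$ is benign. \qed

\step{Comment.} If $v=0$ and $a=0$, every direction with $\lambda_c<0$ is hard with $r_c=0$, and it is benign when $\lambda_c$ is simple. The proof then gives the following statement. For any fixed $A_i$ and almost every $G$, the set $\{Q(x):x^*Gx\le1\}$ is convex if and only if the smallest eigenvalue of $G^{-1}(c\cdot A)$ is simple whenever it is negative. Compare the eigenvalue conditions for convexity and stable convexity in \cite{GJK,Sheriff}.

\section{Beyond Quadratic Maps}
In this section $f$ is an arbitrary smooth map with derivative $J$. We start with the topological part of the argument.

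\head{Lemma 2.} Let $g:B\to\R^m$ be continuous on a ball $B$. If $c\cdot g$ has a unique minimizer $x(c)$ on $B$ for every $c\ne0$, then $x(c)$ is continuous and $g(B)$ is convex.

\head{Proof of Lemma 2.} Continuity follows from uniqueness and the compactness of $B$. Suppose $y\in\Conv g(B)\setminus g(B)$. By Brouwer's theorem the map $w\mapsto x(g(w)-y)$ has a fixed point $w\in B$. For $c=g(w)-y\neq 0$ the point $w$ minimizes $c\cdot g$, so $c\cdot g(w)\le c\cdot y$. This says $|c|^2\le0$, a contradiction. \qed

\head{Proof of Proposition 3.} Each of (iv) and (v) implies (i), and (i) implies (ii). We prove that (ii) implies (iii), and that (iii) implies (iv) and (v). Along the way we exclude three null sets of parameters $p=(a,\ve)$, each depending only on $f$.

Let $B=B_\ve(a)$ be admissible. Every $x\in M_c$ lies on $\partial B$ and satisfies, for a unique $\mu>0$,
\begin{equation}\label{KKT}
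J(x)^Tc+2\mu(x-a)=0,\qquad|x-a|^2=\ve^2 .
\end{equation}

\step{Uniqueness of minimizers.} With $(t_1,t_2,t_3)=(1,1,-2)$, we require $p$ to be good for the function
\[
\Gamma=\sum_{j=1}^3t_j\Big(c\cdot f(x_j)+\mu_j\big(|x_j-a|^2-\ve^2\big)\Big),\qquad\zeta=(c,x_j,\mu_j)\in\R^m\times U^3\times\R^3 .
\]
Assume (ii), and let $x_1,x_2\in M_c$. The midpoint of $f(x_1)$ and $f(x_2)$ lies on the boundary of $\Conv f(B)$. It therefore equals $f(x_3)$ for some $x_3\in B$, and necessarily $x_3\in M_c$. With the multipliers $\mu_j>0$ from \eqref{KKT} we have $\Gamma=0$ and $d_\zeta\Gamma=0$. Hence the derivatives in $\ve$ and $a$ vanish too:
\[
\mu_1+\mu_2=2\mu_3,\qquad\mu_1x_1+\mu_2x_2=2\mu_3x_3 .
\]
So $x_3$ is a convex combination of $x_1$ and $x_2$ with positive weights. All three points lie on $\partial B$, which forces $x_1=x_2$. This proves (iii).

From now on assume (iii). By Lemma 2 the set $K=f(B)$ is convex, and the minimizer $x(c)$ is continuous for $c\ne0$. So is its multiplier $\mu(c)=|J(x(c))^Tc|/2\ve$.

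\step{Non-degeneracy of minimizers.} We claim that, for almost every $p$ for which $B$ is admissible and (iii) holds, the matrix
\[
\mathcal H(c)=\nabla^2(c\cdot f)(x(c))+2\mu(c)
\]
is positive definite on $(x(c)-a)^\perp$ for all $c\neq0$. On the open set $W=\{(c,x)\in\R^m\times U:J(x)^Tc\ne0\}$ define
\[
\pi(c,x)=\left(x+\tfrac12J(x)^Tc,\ \tfrac12|J(x)^Tc|\right).
\]
The fiber $\pi^{-1}(p)$ consists of the solutions of \eqref{KKT} with $\mu=1$. Let $\hat W$ be the manifold of triples $(c,x,\xi)$ with $(c,x)\in W$, $|\xi|=1$ and $\xi\perp J(x)^Tc$. On $\hat W$ put
\[
\hat\pi(c,x,\xi)=\pi(c,x),\qquad\theta(c,x,\xi)=\xi^T\,\nabla^2(c\cdot f)(x)\,\xi+2 .
\]
The rescaling $c\to tc$ preserves $\hat W$. At a zero of $\theta$, the derivative of $\theta$ with respect to $t$ at $t=1$ is $-2$. Hence $d\theta\ne0$ on $\Sigma=\theta^{-1}(0)$, and $\Sigma$ is a smooth hypersurface. We require $p$ to be a regular value of both $\pi$ and $\hat\pi|_\Sigma$. By Sard's theorem this excludes two more null sets.

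Then $\pi^{-1}(p)$ is a manifold of dimension $m-1$. The map $c\mapsto(c/\mu(c),x(c))$ is a continuous injection of $S^{m-1}$ into this manifold, so by invariance of domain its image $\Omega$ is open in $\pi^{-1}(p)$. The triples with $(c,x)\in\Omega$ therefore form an open subset $\hat\Omega$ of $\hat\pi^{-1}(p)$. The second order necessary condition for a minimum on the sphere gives $\theta\ge0$ on $\hat\Omega$.

Suppose $\theta=0$ at some point of $\hat\Omega$. At that point $d\theta\ne0$ and $d\hat\pi$ is surjective on $\ker d\theta$, so $(\hat\pi,\theta)$ is a submersion. Hence there are arbitrarily close points with $\hat\pi=p$ and $\theta<0$. This contradicts the openness of $\hat\Omega$. So $\theta>0$ on $\hat\Omega$, which is the claim.

It follows that the Jacobian of the system \eqref{KKT} with respect to $(x,\mu)$ is invertible at $(x(c),\mu(c))$. By the implicit function theorem this solution is locally unique and depends smoothly on $c$.

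\step{Minimizers are regular points.} Suppose $J(x(c))^Td=0$ with $d\ne0$. By admissibility $d$ is not a multiple of $c$. The pair $(x(c),\mu(c))$ solves \eqref{KKT} for every covector $c+td$. The set of $t\in\R$ for which it equals $(x(c+td),\mu(c+td))$ contains $0$, is closed by continuity, and is open by local uniqueness. So this set is $\R$, and
\[
x(d)=\lim_{t\to+\infty}x(d+c/t)=x(c).
\]
Then $\nabla(d\cdot f)$ vanishes on $M_d$, contrary to admissibility.

\step{Strong convexity and smoothness.} The function $h(c)=\min_{y\in K}c\cdot y=c\cdot f(x(c))$ is smooth for $c\neq 0$, and its gradient is $f(x(c))$. Differentiating \eqref{KKT} with respect to $c$ in a direction $d$ gives
\[
J^Td+\mathcal H\dot x+2\dot\mu(x-a)=0,\qquad(x-a)^T\dot x=0 .
\]
If $\dot x=0$, then $J^T(d-\dot\mu c/\mu)=0$, so $d$ is a multiple of $c$ by the previous step. Hence for every non-zero $d\perp c$,
\[
d^T\,\nabla^2h(c)\,d=d\cdot J\dot x=-\dot x^T\mathcal H\dot x<0 .
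\]
Thus the support function $-h(-c)$ of $K$ is smooth, and its Hessian is positive definite on $c^\perp$. This is equivalent to $\partial K$ being smooth with positive principal curvatures \cite[Sec.~2.5]{Schneider}. Finally, a point of $B$ mapped into $\partial K$ belongs to some $M_c\subset\partial B$. This proves (iv).

\step{Stability.} Suppose (v) fails. By Lemma 2 there are maps $\tilde f_k\to f$ in $C^2(B)$ and unit covectors $c_k\to c$ such that $c_k\cdot\tilde f_k$ has two distinct minimizers on $B$. By (iii) both tend to $x(c)$. The gradient of $c\cdot f$ is non-zero at $x(c)$, so for large $k$ both lie on $\partial B$.

In a chart of $\partial B$ around $x(c)$, the Hessian of $c\cdot f$ at $x(c)$ is the restriction of $\mathcal H(c)$ and is positive definite. For large $k$ the function $c_k\cdot\tilde f_k$ is therefore strictly convex on a fixed coordinate ball around $x(c)$. It cannot have two minimizers there. This proves (v). \qed

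\step{Comment.} The proof depends on Sard's theorem. It does not cover the whole class of maps with Lipschitz derivative considered in \cite{Polyak}.

\section{Consequences and Examples}\label{EX}

\subsection{Maps Sending Every Ball to a Convex Set}
If we ask about all balls at once, the exceptional set disappears.

\head{Corollary 1.} A quadratic map sends every ball onto a convex set if and only if, for every $c$ with $\lambda_c<0$ and every $x$, there is a non-zero $u\in E_c$ with $J(x)u\in\spn Q(E_c)$.

\head{Proof of Corollary 1.} If the condition holds, every hard direction has positive defect. A center $a\notin X_1$ then has no hard directions, so $\ve_*(a)=\infty$. Such centers are dense by Proposition 1(c), and a Hausdorff limit of compact convex sets is convex.

Suppose the condition fails for some $c$ and $x$, and normalize $\lambda_c=-1$. For $a=x+\frac12J(x)^Tc$ the point $x$ is critical for \eqref{LAG}. So $c$ is hard at $a$, and $N_c=0$ by \eqref{SHIFT}. By \eqref{MC} and Proposition 4, the image of $B_\ve(a)$ is not convex for $\ve>r_c$. \qed

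Since $\spn Q(E_c)\ne0$, the condition holds whenever $\dim E_c\ge m$. Sufficient conditions of this multiplicity type are known \cite{Beck,WK}, but they can be far from necessary.

For example, take the matrix product $f(X,Y)=XY^T$ with $X\in\R^{p\times r}$, $Y\in\R^{q\times r}$ and the Frobenius norm. A covector is a $p\times q$ matrix $C\neq0$. If $s,w$ is a pair of leading unit singular vectors of $C$, then $E_c$ contains all $u=(s\xi^T,-w\xi^T)$ with $\xi\in\R^r$. For $C=sw^T$ it contains nothing else. We have
\[
Q(u)=-|\xi|^2sw^T,\qquad J(X,Y)u=s(Y\xi)^T-(X\xi)w^T .
\]
The second matrix is a multiple of $sw^T$ exactly when $X\xi\in\R s$ and $Y\xi\in\R w$. These are $p+q-2$ linear equations on $\xi$, and their coefficients can be prescribed freely by the choice of $X$ and $Y$. Therefore the product sends every ball onto a convex set if and only if $r\ge p+q-1$. The multiplicity condition would require $r\ge pq$.

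\subsection{Comparison With $\tilde\ve_{\max}$}
Consider the real quadratic map $f(z,t)=(z^2,t^2)$ of $\C\times\R=\R^3$ into itself, and a center $a=(z_0,t_0)$ with $z_0t_0\ne0$. Write $c\cdot f=\operatorname{Re}(\bar\gamma z^2)+\kappa t^2$. The eigenvalues of $c\cdot A$ are $\pm|\gamma|$ and $\kappa$.

Since $v=0$, a direction with $\lambda_c<0$ is hard exactly when $a\perp E_c$. The normalized hard directions are thus $\gamma=z_0^2/|z_0|^2$, $\kappa>-1$. For these, $E_c$ is spanned by $u=(iz_0,0)$, and
\[
x_c=\Big(\frac{z_0}2,\frac{t_0}{1+\kappa}\Big),\qquad J(x_c)u=(iz_0^2,0),\qquad Q(u)=(-z_0^2,0).
\]
All defects vanish, and $r_c$ is smallest at $\kappa=0$. So the image is convex if and only if $\ve\le\ve_*(a)=|z_0|/2$.

The direction $\gamma=0$, $\kappa=1$ in \eqref{DR} gives $\tilde\ve_{\max}(a)\le|t_0|$. Hence $\ve_*/\tilde\ve_{\max}\ge|z_0|/(2|t_0|)$, which exceeds any given number on an open set of centers.

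\subsection{Sharpness of the Exceptional Sets}
Let $f(x)=(x_1^2,x_2^2)$ on $\R^n$, $n\ge2$, and let $a_1=a_2=0$. The direction $c=(-1,-1)$ is hard with $r_c=0$. It is not benign, because $Q$ is not constant on the unit circle of $E_c$. So $\ve_*(a)=0$, while every image $f(B_\ve(a))$ is a triangle. Thus \eqref{IFF} fails on a subspace of codimension two.

For $n=2$ and $a=0$ the same happens for every diagonal $G$. So the exceptional set in Proposition 2 can be a hypersurface.

Finally, take $f(x)=(x_1,\,x_2+x_3^2)$ on $\R^3$. All points are regular, so all balls are admissible. Hard directions occur only when $a_3=0$. They are the directions with $c_2<0$, and all of them are benign. By Proposition 1(a) every ball has a convex image. However, for $a_3=0$ the direction $c=(0,-1)$ has $r_c=1/2$, and by \eqref{MC} it has two minimizers whenever $\ve>1/2$. So the null set in Proposition 3 cannot be omitted.

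\end{document}
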